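\documentclass[aps,prl,twocolumn,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cN}{{\cal N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Thermal Sweep Through the Square-Lattice Ising Transition Is Asymptotically Featureless up to Reparametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Machine-learning estimates of a transition point depend on the coordinate in which the control parameter is sampled. We ask what remains when no coordinate is preferred, for one-parameter equilibrium sweeps of finite classical systems whose Fisher information diverges with size. We prove that such a sweep is asymptotically equivalent to a reparametrized Gaussian of fixed width exactly when the skewness of the conjugate variable tends to zero, and exactly when two-point Bayes errors become symmetric in the class weights. A size-dependent grid can then flatten the learning-by-confusion curve or put its peak at any interior point. The thermal sweep of the periodic $L\times L$ Ising model is of this kind despite its divergent specific heat: its distance from the Gaussian family is of order $(\ln L)^{-3/2}$. A learner that sees only the ranks of the Ising energies, on an unknown grid with about one point per Fisher length, needs of order $(\ln L)^{7/2}$ samples per point to find $T_c$, and that order suffices for precision $O(1/L)$. Transitions with a non-Gaussian scaling limit, such as that of the Potts model with many states, remain visible in every coordinate.
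\end{abstract}

\maketitle

\textit{Introduction.---} A large class of machine-learning methods looks for a phase transition by asking how well samples from different parts of a parameter sweep can be told apart. The best known is learning by confusion (LBC)~\cite{vN}. These methods require no order parameter, and with a Bayes-optimal classifier they involve no choice of architecture~\cite{AS}. The square-lattice Ising model is their standard benchmark.

They do require a coordinate along the sweep. Arnold \textit{et al.}~\cite{ALHS} bounded three common indicators by the square root of the Fisher information in that coordinate, and used this to explain their difficulty with transitions of infinite order. Issa and Scalettar~\cite{IS} derived an exact condition for the LBC peak. They found that the peak follows the Fisher maximum and therefore differs at finite size between grids uniform in $T$, $\ln T$, and $\beta$. They asked how far this dependence extends to other methods, and which part of a learned transition point belongs to the physics.

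Here we determine which equilibrium sweeps retain any Bayes-optimal signal once the coordinate is disregarded. The deciding quantity is the skewness of the energy, or more generally of the variable conjugate to the swept field. A divergent specific heat is not enough. Ising configurations across $T_c$ can be converted into Gaussian numbers of unit variance, and back, by random maps that do not know the temperature, with an error that vanishes as $L\to\infty$. In this limit the parametrization supplies the entire Ising peak. We also find the order of the residual signal and of the number of samples needed to extract it from ranks.

Our notion of equivalence is Le Cam's~\cite{LeCam}. For many independent observations, global Gaussian approximation~\cite{LeCam,Mammen} and the special role of the Fisher-uniform prior~\cite{WP} are classical. Local limit experiments are known for Ising models on dense regular graphs, where the critical limit is non-Gaussian~\cite{XM}. Central limit theorems are known for the planar Ising energy at criticality~\cite{DC,Jiang}. We need more than these local statements: one map must work across both phases and the critical window, with a sharp error.

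\textit{Setup.---} For each size $L$ consider a system with finitely many configurations and a nonconstant sufficient statistic $q$ with law
\begin{equation}
 P_\lambda(q)=\Omega(q)\,e^{\lambda q-\psi(\lambda)} .
\end{equation}
In a thermal sweep $\lambda=\beta$ and $q=-H$. We also write $P_\lambda$ for the law of the configuration, and usually omit the index $L$. The mean, variance, and skewness of $q$ are
\begin{equation}
 \mu=\psi',\qquad \sigma^2=\psi'',\qquad \gamma=\psi'''/\sigma^3 .
\end{equation}
The Fisher length is $\dd s=\sigma\dd\lambda$. A grid uniform in $x$ has density $\varrho=\dd x/\dd s=F_x^{-1/2}$, where $F_x$ is the Fisher information in $x$. The skewness is the normalized Amari--Chentsov tensor~\cite{AN} and does not depend on $x$.

Let $\cN(\theta)$ be the normal law with mean $\theta$ and unit variance, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For a compact interval $I$, let $d_L(I)$ be the infimum of all $\varepsilon$ for which there are a function $\theta$ and $\lambda$-independent random maps ${\cal K},{\cal K}'$ with
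\begin{equation}
\begin{split}
 \|{\cal K}P_\lambda-\cN(\theta(\lambda))\|&\le\varepsilon,\\
 \|{\cal K}'\cN(\theta(\lambda))-P_\lambda\|&\le\varepsilon
\end{split}
\end{equation}
for all $\lambda\in I$, in total variation. We call the sweep \emph{featureless} on an open interval $J$ if $d_L(I)\to0$ for every compact $I\subset J$.

Suppose that a task bases a decision on one configuration and scores it by a loss in $[0,1]$ that depends on the decision and on $\lambda$. Composing decision rules with ${\cal K}$ or ${\cal K}'$ shows that its Bayes risk is within $d_L(I)$ of the risk for Gaussian data, for every sampling distribution on $I$. The Gaussian family is translation invariant and has no distinguished point. Any feature larger than $d_L(I)$ must therefore come from the task or from the map $x\mapsto\theta$.

\textit{A criterion for featureless sweeps.---} Consider classifying two parameter values with class weights $w$ and $1-w$, and then exchanging the weights:
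\begin{equation}
\begin{split}
 e_w&=\sum_q\min\{wP_\lambda(q),(1-w)P_{\lambda'}(q)\},\\
 S(\lambda,\lambda')&=\max_{0\le w\le1}|e_w-e_{1-w}| .
\end{split}
\end{equation}
The asymmetry $S$ makes no reference to a coordinate. It vanishes for two Gaussians of equal width, whatever their separation.

\begin{theorem}\label{t1}
Suppose that $\sigma\to\infty$ locally uniformly on an open interval $J$ as $L\to\infty$. The following are equivalent:

(i) the sweep is featureless on $J$;

(ii) $\gamma\to0$ locally uniformly on $J$;

(iii) $S\to0$ locally uniformly on $J\times J$.
\end{theorem}

No scaling hypothesis is involved. The implication from (iii) to (i) says that $S$ is a complete indicator: if it finds nothing, no task of the kind above distinguishes the sweep from a Gaussian one. The four theorems are proved in the Supplemental Material.

The map ${\cal K}$ is explicit. Place the levels of $q$ in increasing order on a line, giving level $q$ an interval of length $\sqrt{2\pi}\sup_\lambda P_\lambda(q)$. Then output a uniform point $Y$ of the interval of the observed level. These lengths are Shtarkov's maximum-likelihood weights~\cite{Sht}. The map loses no information about $\lambda$ and preserves the order of the levels.

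\textit{The confusion curve of a featureless sweep.---} LBC samples $x$ uniformly on $[x_-,x_+]$ and splits the data at a trial point $x'$. Let $A=\int_{x_-}^{x'}P_{\lambda(x)}\dd x$ and $B=\int_{x'}^{x_+}P_{\lambda(x)}\dd x$. The Bayes accuracy is $1-E/(x_+-x_-)$, where $E=\sum_q\min(A,B)$~\cite{AS,IS}. The error probability itself tends to zero, so we need its relative asymptotics.

\begin{theorem}\label{t2}
Assume the hypothesis and the equivalent conditions of Theorem~\ref{t1}. Sample a compact interval $I\subset J$ with $\sup_I|\dd\ln\varrho/\dd s|\to0$. Then, uniformly for trial values of $\lambda$ in compact subsets of the interior of $I$,
\begin{equation}
 E=\big[\sqrt{2/\pi}+o(1)\big]\,F_x^{-1/2}. \label{eq:E}
\end{equation}
If $f=(x'-x_-)/(x_+-x_-)$ also stays away from $0$ and $1$, the error probability of class-balanced LBC~\cite{ASL} is
\begin{equation}
 [1+o(1)]\,\frac{\varphi(\Phi^{-1}(f))}{2f(1-f)}\,
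 \frac{F_x^{-1/2}}{x_+-x_-}. \label{eq:bal}
\end{equation}
\end{theorem}

Equation~\eqref{eq:E} establishes the Gaussian reference value of Ref.~\cite{IS} for all featureless sweeps. For these sweeps, Eq.~\eqref{eq:bal} gives the relation between balanced LBC and the Fisher information that was left open there. It contains an extra factor set by the sampling window.

The condition on $\varrho$ holds for every fixed smooth coordinate with nonvanishing derivative. It also holds for the size-dependent grid $\dd x=g(\lambda)\dd s$, with $g$ any smooth positive function. On that grid $E\to\sqrt{2/\pi}\,g$. Every smooth positive curve is therefore a limiting confusion error of the same physical system. A constant $g$ removes the peak, and a $g$ with a unique interior minimum puts the peak at that minimum.

\textit{The Ising model.---} Take $q=\sum_{\langle{\bf rr}'\rangle}S_{\bf r}S_{{\bf r}'}$ with $S_{\bf r}=\pm1$ on the $L\times L$ torus, and let $\beta_c=\frac12\ln(1+\sqrt2)$. Fix a compact interval $I\subset(0,\infty)$ with $\beta_c$ in its interior. Positive constants $c,C$ may depend on $I$.

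\begin{theorem}\label{t3}
For all large $L$,
\begin{equation}
 c\,(\ln L)^{-3/2}\le d_L(I)\le C\,(\ln L)^{-3/2}.
\end{equation}
In particular, the thermal Ising sweep is featureless on $(0,\infty)$.
\end{theorem}

The mechanism is the logarithm in the specific heat. In the critical window $\sigma^2\simeq(8/\pi)L^2\ln L$, while $\psi'''=O(L^3)$. The window is about $\sqrt{\ln L}$ Fisher lengths wide, and $\sigma$ changes across it only by a relative amount $1/\ln L$.

On a fixed smooth grid, Eq.~\eqref{eq:E} still gives a peak that converges to $\beta_c$, because $\sigma/L$ diverges only there. LBC succeeds by detecting that such a grid becomes sparse in Fisher length. With the Fisher-uniform grid the same configurations give an asymptotically flat curve.

\textit{The cost of not knowing the grid.---} Theorem~\ref{t3} leaves a small residue, which enough data can resolve. Every Bayes-optimal classifier for a split of the sweep is a threshold on $q$. We therefore give the learner the correct ordering of its samples for free.

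Call $\beta_1<\dots<\beta_M$ in $I$ an \emph{admissible grid} if neighbors are between $1/2$ and $2$ Fisher lengths apart and $[\beta_1,\beta_M]$ contains $\beta_c\pm L^{-1/2}$. Draw $n$ independent configurations at each point. A \emph{rank learner} knows $L$ and the model but not the $\beta_j$. It receives the grid index of each sample and the rank of its $q$ among all $nM$ samples, with ties broken at random, and it returns an index $\hat\jmath$. LBC with empirically optimized energy thresholds is an example.

\begin{theorem}\label{t4}
(a) There is a rank learner such that, if $n\ge C(\ln L)^{7/2}$, then on every admissible grid
\begin{equation}
 \Prob\big(|\beta_{\hat\jmath}-\beta_c|\le C/L\big)\ge1-C/L .
\end{equation}

(b) Let $n=o((\ln L)^{7/2})$. There is an $M$ of order $L$ with the following property. For each fixed $f\in(0,1)$ there is a random admissible grid of $M$ points, with $\beta_c$ at index $[f+o(1)]M$, whose rank data are within $o(1)$ in total variation of those of $n$ samples from each of $\cN(1),\dots,\cN(M)$. Consequently every rank learner has, on some admissible grid,
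\begin{equation}
 \Prob\big(|\beta_{\hat\jmath}-\beta_c|\ge c\big)\ge\tfrac12-o(1).
\end{equation}
\end{theorem}

The exponent has two sources. With one sample per Fisher length, the information that separates the sweep from a Gaussian one is of order $\int\gamma^2\dd s\sim(\ln L)^{-5/2}$. Finding the critical window among a power of $L$ candidates requires information of order $\ln L$.

\textit{Transitions that survive reparametrization.---} Suppose that $\sigma\to\infty$ uniformly near $\lambda_c$, and that for some $b_L\to\infty$, some $a_L$, and all real $t$,
\begin{equation}
 \psi(\lambda_c+t/b_L)-\psi(\lambda_c)-a_Lt\to\Psi(t), \label{eq:fss}
\end{equation}
where $\Psi$ is finite and $\Psi'''\not\equiv0$. Convergence of cumulant generating functions implies convergence of their derivatives. Hence $\gamma(\lambda_c+t/b_L)\to\Psi'''(t)/\Psi''(t)^{3/2}$, which is nonzero for some $t$. By Theorem~\ref{t1}, applied along subsequences, the maximum of $S$ over any neighborhood of $\lambda_c$ stays bounded away from zero.

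Equation~\eqref{eq:fss} is a theorem for the periodic Potts model with sufficiently many states, where $e^\Psi$ is a sum of two exponentials~\cite{BKM}. It is also the standard scaling hypothesis for a positive specific-heat exponent $\alpha$, with $\Psi$ growing as $|t|^{2-\alpha}$. For the three-state Potts, Baxter--Wu, and tricritical sweeps of Ref.~\cite{IS}, our conclusion is conditional on that hypothesis.

The indicator $S$ is cheap to estimate. Each $e_w$ is a minimum over thresholds of a weighted sum of two tail probabilities, so its empirical version uses only ranks. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas}, $O(\varepsilon^{-2}\ln M)$ samples per point give $S$ within $\varepsilon$ for all pairs on an $M$-point grid, with probability at least $1-1/M$.

\textit{Conclusions.---} A large equilibrium system retains a parametrization-independent Bayes-optimal signal exactly when its conjugate variable stays skewed somewhere along the sweep. The thermal Ising sweep does not meet this condition. A method that locates its transition from Bayes risks known to fixed precision must, for large $L$, rely on the coordinate.

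These results do not restrict learners that use the spatial structure of a configuration or the numerical scale of its energy. The magnetization and the energy variance both locate $T_c$ on any sufficiently fine grid. Bayes risks discard this information, and our results identify when that loss matters. The Ising limit is also approached only logarithmically, so residual features should be expected at simulated sizes.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{SM.\arabic{equation}}

{\bf Supplemental Material.}
Section 1 analyzes the map to a Gaussian variable. Section 2 proves Theorems~\ref{t1} and~\ref{t2}. Section 3 gives a uniform Edgeworth expansion for the Ising energy, and Sec.~4 proves Theorems~\ref{t3} and~\ref{t4}. Constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\vskip0.10in\noindent
{\bf 1.~The map to a Gaussian variable}

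Let $z=s(\lambda')-s(\lambda)$, and write $\sigma_a$ for the value of $\sigma$ at Fisher distance $a$ from $\lambda'$ in the direction of $\lambda$. Integrating $\psi''$ twice gives
\begin{equation}
 D(\lambda',\lambda):=\psi(\lambda)-\psi(\lambda')-(\lambda-\lambda')\mu(\lambda')
 =\int_0^{|z|}\!\dd a\int_0^a\frac{\sigma_b}{\sigma_a}\dd b .
\end{equation}
We have $\dd\ln\sigma/\dd s=\gamma/2$. If $|\gamma|\le\varepsilon\le1$ between the two points, it follows that
\begin{equation}
 D=\tfrac12z^2e^{O(\varepsilon|z|)},\qquad D\ge\tfrac12(|z|-1). \label{D}
\end{equation}
For the second bound, keep only $a-1\le b\le a$. Chernoff's inequality reads $P_\lambda(q\ge\mu(\lambda'))\le e^{-D}$ for $\lambda'>\lambda$, and likewise for the lower tail when $\lambda'<\lambda$.

Put $\nu(q)=\sup_\lambda P_\lambda(q)\le1$. Give the levels consecutive intervals of length $\sqrt{2\pi}\,\nu(q)$, starting from $0$, and let $Y$ be uniform on the interval of the observed level. Its density satisfies $p_\lambda\le(2\pi)^{-1/2}$. At a level $q=\mu(\lambda')$ the supremum is attained at $\lambda'$, so on the interval of that level
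\begin{equation}
 p_\lambda(y)=(2\pi)^{-1/2}e^{-D(\lambda',\lambda)} . \label{p}
\end{equation}
Define the nondecreasing, right-continuous function $\Theta(\lambda)=\sqrt{2\pi}\sum_{q\le\mu(\lambda)}\nu(q)$.

\begin{lemma}\label{l1}
For each $K\ge1$ there are $\delta_0,C>0$ with the following property. Let $J_0$ be a compact interval, and let $\delta:J_0\to(0,\delta_0]$ satisfy, for all $\lambda,\lambda'\in J_0$,
\begin{equation}
 |\gamma(\lambda)|\le\delta(\lambda),\qquad
 \sup_t|P_\lambda(q\le\mu+\sigma t)-\Phi(t)|\le\delta(\lambda),\qquad
 \delta(\lambda')\le K\delta(\lambda)(1+|z|). \label{H}
\end{equation}
Let $\lambda\in J_0$ be at Fisher distance at least $R\ge C$ from both ends, and let $|\theta-\Theta(\lambda)|\le6\delta(\lambda)$. If $\Lambda$ is the number of levels, then
\begin{equation}
 \|p_\lambda-\cN(\theta)\|\le C\big[\delta(\lambda)+e^{-R/2}\big],\qquad
 {\rm KL}\big(p_\lambda\,\|\,\cN(\theta)\big)\le C\big[\delta(\lambda)^2+\Lambda^2e^{-R/2}\big].
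\end{equation}
\end{lemma}

\textit{Proof.---} Write $\delta=\delta(\lambda)$. We first show that increments of $\Theta$ measure Fisher length. For this step $\lambda$ is any point of $J_0$. Take $\lambda'\in J_0$ with $0\le z\le1$, and put $t=[q-\mu(\lambda)]/\sigma(\lambda)$. Between $\lambda$ and $\lambda'$, $\sigma$ is constant up to a factor $1+O(\delta)$. Thus $q=\mu(\lambda')$ corresponds to $t=t'=z+O(\delta)$. By Eq.~\eqref{D}, the levels with $0<t\le t'$ have $\nu(q)=P_\lambda(q)e^{t^2/2+O(\delta)}$. Integration by parts and the second condition in Eq.~\eqref{H} give
\[
 \Theta(\lambda')-\Theta(\lambda)=\sqrt{2\pi}\int_0^{t'}e^{t^2/2}\varphi(t)\dd t+O(\delta)=z+O(\delta).
\]
Summing over steps of length at most one, we obtain for arbitrary $\lambda'\in J_0$
\begin{equation}
 |\Theta(\lambda')-\Theta(\lambda)-z|\le C(1+|z|)\min\{\sup\nolimits_{J_0}\delta,\ \delta(\lambda)(1+|z|)\}. \label{chain}
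\end{equation}
The second condition also bounds atoms: a level $q=\mu(\lambda')$ has $\nu(q)\le2\delta(\lambda')$. Its interval, and the jump of $\Theta$ at $\lambda'$, therefore have length at most $6\delta(\lambda')$. For $y$ in that interval, $|y-\theta-z|$ obeys the bound in Eq.~\eqref{chain}, with a larger $C$. For small $\delta_0$ this gives $|y-\theta-z|\le(1+|z|)/2$.

Let $g(y)=\varphi(y-\theta)$. Let $G$ be the union of the intervals of the levels $\mu(\lambda')$ with $\lambda'\in J_0$ and $|z|\le\delta^{-1/4}$. Equations~\eqref{D}, \eqref{p}, and \eqref{chain} give
\begin{equation}
 |\ln(p_\lambda/g)|\le C\delta(1+|y-\theta|)^4\le C'\qquad\text{on }G. \label{llr}
\end{equation}
Outside $G$ we have $|y-\theta|\ge\frac12\min(\delta^{-1/4},R)-1$, so $\int_{G^c}g\le C(\delta^2+e^{-R/2})$. The total variation distance equals $\int(g-p_\lambda)_+$, and the first bound follows.

For the second bound write ${\rm KL}=\int[p_\lambda\ln(p_\lambda/g)-p_\lambda+g]$. On $G$ the integrand is at most $\frac12\max(p_\lambda,g)\ln^2(p_\lambda/g)$, which contributes $O(\delta^2)$ by Eq.~\eqref{llr}. Outside $G$ it is at most $g+\frac12p_\lambda(y-\theta)^2$. On the remaining levels in $\mu(J_0)$, Eq.~\eqref{D} gives $p_\lambda\le Ce^{-|y-\theta|/3}$, and $|y-\theta|\ge\frac12\delta^{-1/4}-1$. These levels contribute $O(\delta^2)$. The levels outside $\mu(J_0)$ have total probability at most $Ce^{-R/2}$ by Chernoff's inequality, and on them $|y-\theta|\le C\Lambda$. \hfill$\square$

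The reverse map ${\cal K}'$ finds the level whose interval contains $y$, choosing any level if there is none. It then draws a configuration from the conditional law given that level, which does not depend on $\lambda$. This map sends $p_\lambda$ exactly to $P_\lambda$. Random maps contract total variation, so
\begin{equation}
 d_L(I)\le\sup_{\lambda\in I}\|p_\lambda-\cN(\Theta(\lambda))\| . \label{dL}
\end{equation}

\vskip0.10in\noindent
{\bf 2.~The criterion and the confusion curve}

\textit{Theorem~\ref{t1}, (ii) implies (i).---} Choose a compact interval $J_0\subset J$ containing $I$ in its interior. The cumulant generating function of $(q-\mu)/\sigma$ has second derivative $\sigma(\lambda+t/\sigma(\lambda))^2/\sigma(\lambda)^2$. Since $(1/\sigma)'=-\gamma/2$ and $\sigma\to\infty$, this tends to $1$ uniformly for $\lambda\in J_0$ and bounded $t$. Along any sequence $\lambda_L\in J_0$ the standardized variable therefore converges to a standard normal, and its distribution function converges uniformly. Hence Eq.~\eqref{H} holds with a constant $\delta=\delta_L\to0$. Also $R\to\infty$ uniformly on $I$. Lemma~\ref{l1} and Eq.~\eqref{dL} give $d_L(I)\to0$.

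\textit{(i) implies (iii).---} Each $e_w$ is a Bayes risk for a loss in $[0,1]$, and $e_w=e_{1-w}$ for the Gaussian family. Thus $S\le2d_L(I)$ on $I\times I$.

\textit{(iii) implies (ii).---} For $a,b>0$, direct integration gives $a^{2/3}b^{1/3}=\frac29\int_0^\infty\min(a,rb)\,r^{-4/3}\dd r$. Hence
\[
 {\cal H}(\lambda,\lambda'):=\sum_qP_\lambda^{2/3}P_{\lambda'}^{1/3}
 =\frac29\int_0^\infty(1+r)\,e_{1/(1+r)}\,r^{-4/3}\dd r .
\]
Here $(1+r)e_{1/(1+r)}\le\min(1,r)$, and exchanging $\lambda$ and $\lambda'$ changes each $e_w$ by at most $S$. By dominated convergence, ${\cal H}(\lambda,\lambda')-{\cal H}(\lambda',\lambda)\to0$ locally uniformly.

Let $\lambda_L$ lie in a compact subset of $J$. Choose $r_L>0$ with $\psi(\lambda_L+r_L)+\psi(\lambda_L-r_L)-2\psi(\lambda_L)=1$. Since $\sigma\to\infty$, we have $r_L\to0$. Subtract an affine function from $\psi(\lambda_L+r_Lt)$ to obtain a cumulant generating function $f_L$ with $f_L(0)=0$ and $f_L(\pm1)=1/2$. Convexity gives $|f_L|\le1/2$ on $[-1,1]$, so $e^{f_L}$ is bounded in the strip $|{\rm Re}\,t|\le1$. By Montel's theorem, every subsequence has a further subsequence along which $f_L\to f$ pointwise on $[-1,1]$, with all derivatives converging on $(-1,1)$.

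For the parameter values corresponding to $t$ and $t+3h$ in $[-1,1]$,
\[
 \ln{\cal H}=f_L(t+h)-\tfrac23f_L(t)-\tfrac13f_L(t+3h)\ge-1 .
\]
The asymptotic symmetry of ${\cal H}$ therefore gives
\[
 f(t+3h)-3f(t+2h)+3f(t+h)-f(t)=0 .
\]
Thus $f'''=0$ on $(-1,1)$. The same identity, with one point at an end, extends the quadratic formula to $\pm1$. The normalization forces $f=t^2/2$. Therefore $\gamma(\lambda_L)=f_L'''(0)/f_L''(0)^{3/2}\to0$. \hfill$\square$

\textit{Proof of Theorem~\ref{t2}.---} Take any sequence of allowed trial points $\lambda'$, and class weights converging to $a,b>0$. The ratio $B/A$ increases with $q$. Hence $\sum_q\min(aA,bB)$ is the minimum over thresholds $\tau=\mu(\lambda')+t\sigma(\lambda')$ of
\[
 a\int_{\lambda<\lambda'}P_\lambda(q>\tau)\,\varrho\dd s
 +b\int_{\lambda>\lambda'}P_\lambda(q\le\tau)\,\varrho\dd s ,
\]
where the integrals are over $I$. Divide by $\varrho(\lambda')$ and integrate in $z=s(\lambda)-s(\lambda')$, whose range tends to the whole line. For fixed $z$ and $t$, the normal approximation above gives $P_\lambda(q>\tau)\to\Phi(z-t)$, and $\varrho(\lambda)/\varrho(\lambda')\to1$. For fixed $t$, Chernoff's inequality and Eq.~\eqref{D} bound the two probabilities by $C_te^{-|z|/2}$, while the ratio of densities is at most $e^{|z|/4}$. By dominated convergence the limit is
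\[
 a[\varphi(t)-t\Phi(-t)]+b[\varphi(t)+t\Phi(t)] .
\]
Along a subsequence, the minimizing values of $t$ converge in $[-\infty,\infty]$. Fatou's lemma gives the same expression as a lower bound there, with value $+\infty$ at $t=\pm\infty$. The minima thus converge to the minimum of the limit. This is $(a+b)\varphi(t_*)$, where $\Phi(t_*)=a/(a+b)$. Taking $a=b=1$ gives Eq.~\eqref{eq:E}. Taking $a=1/(2f)$ and $b=1/[2(1-f)]$ and dividing by $x_+-x_-$ gives Eq.~\eqref{eq:bal}. \hfill$\square$

\vskip0.10in\noindent
{\bf 3.~Energy fluctuations of the Ising model}

Fix a compact interval $J_0\subset(0,\infty)$ containing $I$ in its interior, and let $L$ be large. Put
\begin{equation}
 N=L^2,\quad \rho=|\beta-\beta_c|+\frac1L,\quad \ell=\ln\Big(2+\frac1\rho\Big),\quad
 \delta=\frac{C_1}{L\rho\,\ell^{3/2}},\quad \eta=\frac1{(L\rho)^2\ell^2}+\frac1\sigma ,
\end{equation}
where $C_1$ is a large constant.

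\begin{lemma}\label{l2}
Uniformly for $\beta\in J_0$,
\begin{gather}
 \sigma^2=\frac8\pi N\ell+O(N),\qquad \sigma^2\asymp N\ell,\qquad
 |\psi'''|\le CN/\rho,\qquad|\psi''''|\le CN/\rho^2, \label{cum}\\
 \sup_t\Big|P_\beta(q\le\mu+\sigma t)-\Phi(t)+\frac\gamma6(t^2-1)\varphi(t)\Big|\le C\eta . \label{edge}
\end{gather}
\end{lemma}

The variance asymptotics go back to Ref.~\cite{FF}. We include them because the proof needs the same estimates at complex $\beta$.

\textit{Exact formula.---} Let $h=\sinh2\beta$, $m=h^{1/2}-h^{-1/2}$, and $u=m^2$. The function $m$ has a simple zero at $\beta_c$, and $u''(\beta_c)=16$. Let ${\rm A}$ and ${\rm P}$ be the sets of odd and even multiples of $\pi/L$ in $(-\pi,\pi]$. For $k\ne0$ define $\epsilon_k>0$ by $2\sinh^2(\epsilon_k/2)=u+1-\cos k$. For $k=0$ use the signed value $\sinh(\epsilon_0/2)=m/\sqrt2$. Kaufman's formula~\cite{Kauf,FF} is
\[
 \cZ=\frac12\sum_{a,b\in\{{\rm A,P}\}}\cZ_{ab},\qquad
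 \cZ_{a{\rm A}}=(2h)^{N/2}\prod_{k\in a}2\cosh\frac{L\epsilon_k}2,\qquad
 \cZ_{a{\rm P}}=(2h)^{N/2}\prod_{k\in a}2\sinh\frac{L\epsilon_k}2 .
\]
Each term is analytic in a fixed complex neighborhood of $\beta_c$. Indeed, the modes $\pm k$ combine into polynomials in $u$, and $\epsilon_0$ and $\epsilon_\pi$ are analytic there. The product $\prod_{k\in b}(2\cosh\epsilon-2\cos k)$ equals $4\cosh^2(L\epsilon/2)$ for $b={\rm A}$ and $4\sinh^2(L\epsilon/2)$ for $b={\rm P}$. Therefore
\begin{equation}
 \cZ_{ab}^2=(4h)^N\prod_{{\bf k}\in a\times b}(u+\omega_{\bf k}),\qquad
 \omega_{\bf k}=2-\cos k_1-\cos k_2 . \label{prod}
\end{equation}
In particular $\cZ_{\rm AP}=\cZ_{\rm PA}$. With $T_a=\prod_{k\in a}\tanh(L\epsilon_k/2)$ we obtain
\[
 \cZ=\cZ_{\rm AA}W,\qquad W=\tfrac12[1+T_{\rm A}(2+T_{\rm P})] .
\]
For real $\beta$ we have $0<T_{\rm A}<1$ and $|T_{\rm P}|<1$. Thus $\frac12\le W\le2$ and $|\cZ_{ab}|\le2\cZ$.

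For ${\bf k}\ne0$ we have $u+\omega_{\bf k}\asymp\rho^2+|{\bf k}|^2$. Since $\omega_{\bf k}=|{\bf k}|^2/2+O(|{\bf k}|^4)$, comparison with an integral gives, in each of the four sectors,
\begin{equation}
 \sum_{{\bf k}\ne0}\frac1{u+\omega_{\bf k}}=\frac N\pi\ell+O(N),\qquad
 \sum_{{\bf k}\ne0}\frac1{(u+\omega_{\bf k})^j}\le CN\rho^{2-2j}\quad(j=2,3). \label{sums}
\end{equation}

\textit{Cumulants.---} Let $z$ lie in the complex disk $|z-\beta|\le c_*\rho$, with $c_*$ small. Then $|u'(z)|\le C\rho$ and $|u(z)-u(\beta)|\le Cc_*\rho^2$. For nonzero modes, $u+\omega_{\bf k}$ and $u+1-\cos k$ therefore change only by factors $1+O(c_*)$.

For $k\ne0$ it follows that $\sinh({\rm Re}\,\epsilon_k/2)\ge{\rm Re}\sinh(\epsilon_k/2)\ge c|k|$. Hence $|\tanh(L\epsilon_k/2)|\le1+Ce^{-cL|k|}$, and the product of these bounds over $k\ne0$ is bounded. For the zero mode there are two cases. If $|L\epsilon_0(\beta)|\le1$, then $\rho\le C/L$ and $|L\epsilon_0(z)|\le2$. Otherwise $\rho\le C|\epsilon_0(\beta)|$ and $|{\rm Re}\,L\epsilon_0(z)|\ge1/2$. In both cases $\tanh(L\epsilon_0/2)$ is bounded.

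Thus $|W|\le C$ on the disk. By Cauchy's estimate, $|W(z)-W(\beta)|\le1/4$ on a smaller disk of radius $c\rho$. After shrinking once more, $(\ln W)^{(j)}=O(\rho^{-j})=O(N\rho^{2-j})$ for $j=2,3$.

Now differentiate $\ln\cZ_{\rm AA}=\frac N2\ln4h+\frac12\sum\ln(u+\omega_{\bf k})$ and use Eq.~\eqref{sums}. At $\beta$ the second derivative is $\frac12u''\sum(u+\omega_{\bf k})^{-1}+O(N)=\frac8\pi N\ell+O(N)$, since $u''=16+O(\rho)$ and $\rho\ell\le C$. On the disk the third derivative is $O(N\ell+N/\rho)=O(N/\rho)$. Cauchy's estimate then gives $|\psi''''|\le CN/\rho^2$ on a disk of radius $c\rho$.

\textit{A local bound.---} Choose $cN$ sites at mutual graph distance at least $4$. Condition on all spins except these sites and their neighbors. The resulting five-site clusters are independent. The contribution of each cluster to $q$ takes two values differing by $8$, each with probability at least $c$: set the four neighbors to $+1$ and flip the center. Consequently
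\begin{equation}
 \sigma^2\ge cN,\qquad|\langle e^{iyq}\rangle_\beta|\le e^{-cNy^2}\quad\text{for }|y|\le\pi/8 . \label{loc}
\end{equation}
The first bound completes the proof of Eq.~\eqref{cum}.

\textit{Edgeworth expansion.---} Let $\chi$ be the characteristic function of $(q-\mu)/\sigma$. Esseen's smoothing inequality~\cite{Feller} bounds the left side of Eq.~\eqref{edge} by
\[
 C\int_0^{\pi\sigma/8}\Big|\chi(t)-e^{-t^2/2}\Big[1+\frac\gamma6(it)^3\Big]\Big|\frac{\dd t}t+\frac C\sigma .
\]
Write $t=\sigma y$ and split the integral into three ranges.

For $y\le c\rho$, the bounds on the disk give $\ln\chi=-t^2/2+\gamma(it)^3/6+O(t^4/(L\rho\ell)^2)$. For small $c$ the last two terms have total modulus at most $t^2/4$. Since $\gamma^2\le C\eta$, this range contributes $O(\eta)$. Beyond it the Gaussian term contributes $O((\rho\sigma)^{-4})=O(\eta)$, so only $|\chi|$ remains to be bounded.

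For $y\ge y_1:=\max(c\rho,\ell^{1/8}/L)$, Eq.~\eqref{loc} gives a contribution at most $Ce^{-c(Ly_1)^2}\le C(Ly_1)^{-18}\le C\eta$.

The last range is $c\rho\le y\le\ell^{1/8}/L$. It is empty unless $L\rho\le C\ell^{1/8}$, in which case $\ell\asymp\ln L$. Here $U=u(\beta+iy)-u(\beta)$ satisfies ${\rm Re}\,U\le-7y^2$ and $|U|\le Cy^2$. Also $|h(\beta+iy)|^2=h(\beta)^2+\sin^22y$. Apply $\ln|1+w|\le{\rm Re}\,w+|w|^2/2$ to each factor in Eq.~\eqref{prod}. For $ab\ne{\rm PP}$, Eq.~\eqref{sums} gives
\[
 \ln\Big|\frac{\cZ_{ab}(\beta+iy)}{\cZ_{ab}(\beta)}\Big|
 \le C(Ly)^2-c(Ly)^2\ell+C(Ly)^4\le-c'\ell .
\]
The same estimate holds for $\cZ_{\rm PP}/m$, in which the zero mode is removed. At real $\beta$ we have $|\cZ_{\rm PP}/m|\le\cZ_{\rm PA}|\tanh(L\epsilon_0/2)/m|\le CL\cZ$. Moreover $|m(\beta+iy)|\le Cy$. Summing the four terms gives $|\chi|\le C(1+Ly)e^{-c'\ell}$. This range therefore contributes $O(e^{-c\ell})=O(\eta)$, which proves Lemma~\ref{l2}. \hfill$\square$

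\textit{Consequences.---} Equation~\eqref{cum} gives $\delta^2\le C\eta\le C'\delta$. Treating $\rho\le L^{-1/2}$ and $\rho>L^{-1/2}$ separately, we also find
\begin{equation}
 \delta\le C(\ln L)^{-3/2},\qquad
 \Big|\frac{\dd\gamma}{\dd s}\Big|=\Big|\frac{\psi''''}{\sigma^4}-\frac32\gamma^2\Big|\le C\eta\le C'(\ln L)^{-2}. \label{unif}
\end{equation}
For $C_1$ large, the first two conditions in Eq.~\eqref{H} hold. Since $\sigma\ge cL$, points at Fisher distance $|z|$ satisfy $\rho(\beta)\le\rho(\beta')(1+C|z|)$. The function $\rho\ell^{3/2}$ is increasing in $\rho$ up to a constant factor, and $\ell$ is decreasing. This gives the third condition. Lemma~\ref{l1} therefore applies throughout $I$, with $R\ge cL$ and $\Lambda\le4N+1$.

Finally, for a large constant $K_0$, Eq.~\eqref{cum} gives $\sigma^2(\beta_c)-\sigma^2(\beta_c-K_0/L)\ge N$. By the mean value theorem $\psi'''\ge L^3/K_0$ at some $\beta_*\in[\beta_c-K_0/L,\beta_c]$. Hence
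\begin{equation}
 \gamma(\beta_*)\ge c(\ln L)^{-3/2}. \label{star}
\end{equation}

\vskip0.10in\noindent
{\bf 4.~The residual Ising signal}

\textit{A rank statistic.---} Let $\beta<\beta'$ in $I$ be $\Delta\in[1/2,2]$ Fisher lengths apart. Take independent samples of $Y$, called $X,X'$ at $\beta$ and $V,V'$ at $\beta'$. Their order is that of $q$ with ties broken at random. We claim that
\begin{equation}
 v:=\Prob[X>\max(V,V')]-\Prob[V<\min(X,X')]
 =-\frac{\Delta e^{-\Delta^2/3}}{6\sqrt3\,\pi}\,\gamma+O(\eta), \label{v}
\end{equation}
with $\gamma$ and $\eta$ evaluated at $\beta$.

By Eq.~\eqref{edge}, ties in $q$ have probability $O(\eta)$. Changing either distribution function uniformly by $O(\eta)$ changes $v$ by $O(\eta)$, and we work to this accuracy. By Eq.~\eqref{unif},
\[
 \frac{\sigma(\beta')}{\sigma(\beta)}=1+\frac{\gamma\Delta}2+O(\eta),\qquad
 \gamma(\beta')=\gamma+O(\eta),\qquad
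 d_0:=\frac{\mu(\beta')-\mu(\beta)}{\sigma(\beta)}=\Delta+O(\delta).
\]
Let $\xi$ be standard normal. For small $a$, the variable $\xi+a\xi^2$ has distribution function $F_a(t)+O(a^2)$ uniformly in $t$, where $F_a=\Phi-at^2\varphi$. By Eq.~\eqref{edge}, we may therefore replace $t=[q-\mu(\beta)]/\sigma(\beta)$ at the two temperatures by
\[
 \xi+\frac\gamma6(\xi^2-1)\qquad\text{and}\qquad
 d_0+\Big(1+\frac{\gamma\Delta}2\Big)\xi+\frac\gamma6(\xi^2-1).
\]
Apply $t\mapsto t-\gamma t^2/4+\gamma/6$ to both. This map is increasing outside an event of probability $O(\gamma^2)$, so it preserves $v$ to our accuracy. The two variables become
\[
 \xi+a\xi^2\qquad\text{and}\qquad d+\xi+a\xi^2,\qquad a=-\gamma/12,\quad d=\Delta+O(\delta),
\]
up to quartic polynomials in $\xi$ with coefficients $O(\delta^2)$. These remainders change the distribution functions by $O(\delta^2)$, as one sees by inverting the maps on $|\xi|\le\delta^{-1/8}$, where their derivatives are close to $1$.

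Reflection exchanges the two events in $v$ and sends $a$ to $-a$. Hence $v=\Gamma(a)-\Gamma(-a)+O(\eta)$, where $\Gamma(a)=\int F_a(t-d)^2\dd F_a(t)$ is a cubic polynomial with bounded coefficients. Integration by parts and a Gaussian integral give
\[
 \Gamma'(0)=2\int[t^2-(t-d)^2]\,\Phi(t-d)\varphi(t-d)\varphi(t)\dd t=\frac{d\,e^{-d^2/3}}{\sqrt3\,\pi}.
\]
This proves Eq.~\eqref{v}.

\textit{Proof of Theorem~\ref{t3}.---} The upper bound follows from Lemma~\ref{l1} and Eqs.~\eqref{dL} and~\eqref{unif}.

For the lower bound take $\beta=\beta_*$ and $\Delta=1$. Equations~\eqref{unif}--\eqref{v} give $|v|\ge c(\ln L)^{-3/2}$. Let ${\cal R}(r)$ be the least error probability under $\beta$ among tests whose error probability under $\beta'$ is at most $r$. By the Neyman--Pearson lemma, thresholds on $Y$ are optimal. The first term of $v$ is therefore $\int_0^12r{\cal R}(r)\dd r$. The second term is the same integral with the hypotheses exchanged.

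If $\varepsilon>d_L(I)$, transferring tests through ${\cal K}$ and ${\cal K}'$ gives ${\cal R}(r+\varepsilon)\le{\cal R}_G(r)+\varepsilon$ and ${\cal R}_G(r+\varepsilon)\le{\cal R}(r)+\varepsilon$. Here ${\cal R}_G$ is the curve of the corresponding Gaussian pair. Both curves are monotone with values in $[0,1]$, so $\int_0^1|{\cal R}-{\cal R}_G|\le C\varepsilon$. The curve ${\cal R}_G$ is unchanged when the hypotheses are exchanged. Thus $|v|\le C\varepsilon$. \hfill$\square$

\textit{Proof of Theorem~\ref{t4}(a).---} The Fisher length of $I$ is of order $L$, so $M\le CL$. Let $v_j$ be the quantity in Eq.~\eqref{v} for the pair $\beta_j,\beta_{j+1}$. Divide the samples at each grid point between its two adjacent pairs. Estimate $v_j$ by averaging $\lfloor n/4\rfloor$ independent copies of the difference of the two indicator functions. The learner averages these estimates over each block of $n_B=\lfloor b\sqrt{\ln L}\rfloor$ consecutive pairs, where $b$ is a small constant. It returns the first index of a block whose average has the largest modulus.

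By Eqs.~\eqref{unif} and~\eqref{star}, for small $b$ we have $\gamma\ge c(\ln L)^{-3/2}$ within $2n_B+2$ Fisher lengths of $\beta_*$. Every admissible grid has a block in this range. By Eq.~\eqref{v}, its expected average has modulus at least $4\tau$, where $\tau=c'(\ln L)^{-3/2}$. On the other hand $|v_j|\le C\delta(\beta_j)$. For a large constant $K_1$ this is at most $\tau$ whenever $\rho(\beta_j)\ge K_1/L$.

By Hoeffding's inequality, the probability that some block average deviates from its mean by more than $\tau$ is at most $2M\exp(-c\,n\,n_B\tau^2)$. This is at most $C/L$ when $n\ge C(\ln L)^{7/2}$. Outside this event the chosen block contains a point with $\rho<K_1/L$. Its Fisher length is at most $2n_B$, and $\sigma\ge cL$, so it lies in the region $\rho\le L^{-1/2}$. There $\sigma\asymp L\sqrt{\ln L}$, so the block has length $O(1/L)$ in $\beta$. \hfill$\square$

\textit{Proof of Theorem~\ref{t4}(b).---} We hide the critical window at a random index and use the truncated second-moment method of signal detection~\cite{Ing}.

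Take $M=\lfloor c_0L\rfloor$ with $c_0$ small. For an index $j_0=[f+o(1)]M$, let $\beta_j$ be the least $\beta$ with
\[
 \Theta(\beta)\ge\theta_j:=\Theta(\beta_c)+j-j_0,\qquad j=1,\dots,M .
\]
By Eq.~\eqref{chain} and the bound on the jumps of $\Theta$, these points lie in $I$, their Fisher spacing is $1+o(1)$, and $|\Theta(\beta_j)-\theta_j|\le6\delta(\beta_j)$. Equation~\eqref{cum} gives
\begin{equation}
 |s(\beta)-s(\beta_c)|\le CL|\beta-\beta_c|^{1/2}. \label{far}
\end{equation}
Both ends of the grid thus stay a fixed distance from $\beta_c$, and the grid is admissible.

Subtract $\Theta(\beta_c)-j_0$ from every sample of $Y$, which does not affect the ranks. We compare the resulting data with the law $\mathbb Q$ of $n$ independent samples from each $\cN(j)$. By Lemma~\ref{l1}, each sample at index $j$ contributes relative entropy at most $C\delta(\beta_j)^2+Ce^{-cL}$. Since $\delta$ changes by a bounded factor over one step,
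\[
 \sum_j\delta(\beta_j)^2\le C\int_{J_0}\delta^2\sigma\dd\beta
 \le C\int_{J_0}\frac{\dd\beta}{L\rho^2\ell^{5/2}}\le C(\ln L)^{-5/2}.
\]
The indices with $|j-j_0|>\sqrt L$ have $\rho\ge c(L\ln L)^{-1/2}$ and contribute only $O(\sqrt{\ln L/L})$ to this sum. By Pinsker's inequality, we may replace their samples by Gaussian ones at a cost $o(1)$ in total variation. The modified law agrees with $\mathbb Q$ outside the window $|j-j_0|\le\sqrt L$. Its relative entropy with respect to $\mathbb Q$ is at most $Cn(\ln L)^{-5/2}=o(\ln L)$.

Now choose $j_0$ uniformly among $k=\lfloor L^{1/4}\rfloor$ values, spaced $3\lceil\sqrt L\rceil$ apart and starting at $\lfloor fM\rfloor$. Let $\Prob_1,\dots,\Prob_k$ be the modified laws and ${\cal L}_i=\dd\Prob_i/\dd\mathbb Q$. The windows are disjoint, so under $\mathbb Q$ the ${\cal L}_i$ are independent with mean $1$. The $\Prob_i$-mean of $(\ln{\cal L}_i)_+$ is at most ${\rm KL}(\Prob_i\|\mathbb Q)+1$. Markov's inequality gives
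\[
 \Prob_i({\cal L}_i>\sqrt k)\le\frac{o(\ln L)}{\frac12\ln k}=o(1),
\]
uniformly in $i$. Setting ${\cal L}_i$ to zero on this event therefore changes it by $o(1)$ in $L^1(\mathbb Q)$. Each truncated variable has variance at most $\sqrt k$, so their average has variance at most $k^{-1/2}$. Hence $k^{-1}\sum_i{\cal L}_i\to1$ in $L^1(\mathbb Q)$. The mixture is within $o(1)$ of $\mathbb Q$ in total variation, and the same holds for the rank data.

Under $\mathbb Q$, one of the events $\hat\jmath\ge M/2$ and $\hat\jmath<M/2$ has probability at least $1/2$. Take $f=1/4$ in the first case and $f=3/4$ in the second. Then $|\hat\jmath-j_0|\ge M/5$ with probability at least $1/2-o(1)$ for the random grid, and hence for one of its realizations. On this event $\beta_{\hat\jmath}$ is at least $cL$ Fisher lengths from $\beta_c$, and Eq.~\eqref{far} gives $|\beta_{\hat\jmath}-\beta_c|\ge c$. \hfill$\square$

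\end{document}
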